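\documentclass[11pt,letterpaper]{article}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\wt}{\textnormal{wt}}
\newcommand{\Tr}{\textnormal{Tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Limits of Dual-Code Bounds \\ on Concurrent Data Recovery}}
\author{Claude}
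\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dual distance bounds on the service rate region of a linear storage scheme use a few weights of the duals of the storage code and of its extensions by the data objects. We ask how much can be gained by using all the weight distributions of these codes, ordinary and generalized. For every $k\ge 2$ and $\varepsilon>0$, we construct two systematic $k\times n$ matrices, with $n$ and the field large, for which all these distributions agree. One serves every demand of total rate up to $(1-\varepsilon)n/2$, and the other serves no demand of total rate above $(1+\varepsilon)n/k$. We prove that the ratio $k/2$ is best possible. For binary matrices and ordinary weight distributions, we obtain a ratio of order $(k/\log k)^{1/3}$ for infinitely many $k$. We also derive an explicit outer bound from the ordinary weight distributions that is within a factor $4k$ of the region over every finite field.
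\end{abstract}

\bigskip

\section{Introduction}

A coded storage system keeps $n$ linear combinations of $k$ data objects on $n$ servers of limited capacity. An object can usually be rebuilt from several groups of servers, so the system can spread the requests for a popular object. The vectors of request rates that it can sustain form its \emph{service rate region}~\cite{survey}. This polytope is defined by a linear program with one variable per recovery set. Since there can be exponentially many such sets, one would like to estimate the region from familiar invariants of the generator matrix~$G$.

Alfarano, Ravagnani, and Soljanin~\cite{ARS} proposed invariants for this purpose. Besides the code $\mC$ generated by $G$, they consider the codes $\mC_i$ obtained by appending the $i$th object as a new coordinate. Their First Dual Distance Bound uses the minimum distance of $\mC^\perp$. Their Second Dual Distance Bound uses the two smallest weights of the words of $\mC_i^\perp$ that involve the new coordinate, and the number of words of the smallest weight. This approach was continued in~\cite{polytope}. Ly and Soljanin~\cite[Theorem~1]{LS} and Yadav, Choudhary, and Bhaintwal~\cite[Theorem~1]{YCB} obtained further upper bounds from the same parameters. Such bounds are attained when suitable dual codewords support designs~\cite{LS,CYB,YCB}.

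All these bounds read only a few coefficients of the weight enumerators of $\mC^\perp$ and of the~$\mC_i^\perp$. One could go on to use every coefficient, then the generalized weight enumerators, and then the extensions by several objects at once. To our knowledge, it was not known how close to the region this can lead. Different generator matrices of one code can have different regions, as in~\cite{oval}, but the matrices compared there are already distinguished by the codes~$\mC_i^\perp$. The closest result in spirit that we know is due to Bonin and Long~\cite{BL}, who construct matroids with equal enumerative invariants and very different connectivity.
\\[0.5ex]
\textbf{Our contribution.}
Call two generator matrices \emph{Tutte-equivalent} if, for every set of objects, the duals of their extensions by that set have the same generalized weight enumerators. Let $\Delta(a)$ be the set of demands of total rate at most $a$. We prove the following.
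\begin{enumerate}
\item For all $k\ge2$ and $\varepsilon>0$ there are Tutte-equivalent systematic $k\times n$ matrices, for some length $n$ and some finite field of characteristic $2$, such that the first region contains $\Delta((1-\varepsilon)n/2)$ and the second lies in $\Delta((1+\varepsilon)n/k)$ (Theorem~\ref{thm:first}). Thus the enumerators cannot tell a system that spends about two servers per request, as a simplex code does, from one that spends about $k$.
\item The ratio $k/2$ is optimal. Over any finite field, the largest rates at which two Tutte-equivalent matrices serve a given object differ by a factor of at most $k/2$. Their whole regions differ by a factor of at most $k$ (Theorem~\ref{thm:converse}).
\item For infinitely many $k$, there are binary matrices with the same ordinary weight distributions of $\mC^\perp,\mC_1^\perp,\dots,\mC_k^\perp$ whose regions differ by a factor $\Omega((k/\log k)^{1/3})$ in every direction (Corollary~\ref{cor:binary}).
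\item Over any finite field, these ordinary weight distributions give an explicit simplex that contains the region and is contained in $4k$ times the region (Theorem~\ref{thm:web}). The two Dual Distance Bounds can be off by an unbounded factor already for $k=2$.
\end{enumerate}
Hence, in the worst case over all lengths and fields, the best accuracy that enumerator bounds can reach is exactly $k/2$ for single-object rates. For the whole region it lies between $k/2$ and~$k$.

Sec.~\ref{sec:ii} fixes the notation. Sec.~\ref{sec:iii} develops a method for equalizing enumerators by adding few columns. Sec.~\ref{sec:iv} uses it to construct the examples. Sec.~\ref{sec:v} proves the positive results, and Sec.~\ref{sec:vi} lists what remains open.

\section{Coded Systems and Their Enumerators}\label{sec:ii}

This section recalls the service rate region and specifies the information that a dual-code bound may use.

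\begin{notation}
We write $[n]=\{1,\dots,n\}$. A \textbf{generator matrix} is a matrix $G\in\F_q^{k\times n}$ of rank $k\ge 2$ without zero columns. Its columns are $G^1,\dots,G^n$, and $e_1,\dots,e_k$ are the standard basis vectors. It is \textbf{systematic} if $G^i=e_i$ for $i\in[k]$. The symbol $\one[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise.
\end{notation}

\begin{definition}
A set $S\subseteq[n]$ is a \textbf{recovery set} for object $i$ if $e_i\in\langle G^j\mid j\in S\rangle$. The \textbf{service rate region} $\Lambda(G)$ consists of the $\lambda\in\R^k$ for which there are numbers $\lambda_{i,S}\ge0$, one for each object $i$ and each of its recovery sets $S$, with
\[
\sum_S\lambda_{i,S}=\lambda_i\quad(i\in[k]),\qquad
\sum_i\sum_{S\ni j}\lambda_{i,S}\le 1\quad(j\in[n]).
\]
We put $\lambda_i^*(G)=\max\{a\mid ae_i\in\Lambda(G)\}$ and $\Delta(a)=\{\lambda\in\R_{\ge0}^k\mid \sum_i\lambda_i\le a\}$.
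\end{definition}

The region is convex, and therefore
\begin{equation}\label{eq:inner}
\Bigl\{\lambda\in\R^k_{\ge0}\ \Big|\ \sum_{i=1}^k\lambda_i/\lambda_i^*(G)\le1\Bigr\}\subseteq\Lambda(G).
\end{equation}
An \textbf{$i$-cover} is a nonnegative weighting of the columns in which every recovery set for $i$ has weight at least $1$. By linear programming duality, $\lambda_i^*(G)$ is the least total weight of an $i$-cover.

\begin{notation}
For $I\subseteq[k]$, let $\mC_I$ be the code generated by $G$ with the columns $e_i$, $i\in I$, appended. We abbreviate $\mC=\mC_\emptyset$ and $\mC_i=\mC_{\{i\}}$. For $S\subseteq[n]$, let $r_I(S)$ be the rank of the vectors $G^j$, $j\in S$, together with the $e_i$, $i\in I$. Put $r=r_\emptyset$ and
\[
R_I(G)=\sum_{S\subseteq[n]}x^{r_I(S)}y^{|S|},\qquad
W(z)=\sum_{u\in\F_q^k}z^{\wt(uG)},\qquad
D_i(z)=\sum_{\substack{u\in\F_q^k\\ u_i\ne0}}z^{\wt(uG)}.
\]
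\end{notation}

\begin{definition}
Two generator matrices $G,G'\in\F_q^{k\times n}$ are \textbf{weight-equivalent} if they have the same polynomials $W,D_1,\dots,D_k$. They are \textbf{Tutte-equivalent} if $R_I(G)=R_I(G')$ for all $I\subseteq[k]$.
\end{definition}

\begin{remark}
The weight enumerator of $\mC_i$ is $W-(1-z)D_i$. By the MacWilliams identities, weight equivalence thus means that each of $\mC^\perp,\mC_1^\perp,\dots,\mC_k^\perp$ has the same weight distribution for both matrices. These distributions determine the parameters $d^\perp,\delta_i^1,\delta_i^2,\omega_i$ of~\cite{ARS}.

The polynomial $\sum_{I'\subseteq I}y^{|I'|}R_{I'}(G)$ counts the sets of coordinates of $\mC_I$ by rank and size, so it encodes the Tutte polynomial of $\mC_I$. That polynomial determines the weight enumerator~\cite{Greene}. It is also equivalent to the list of generalized weight enumerators of $\mC_I^\perp$, which count the subcodes by dimension and support size~\cite{Britz}. Hence our definition agrees with the one in the introduction, and Tutte equivalence implies weight equivalence.
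\end{remark}

\section{Equalizing Enumerators}\label{sec:iii}

We build matrices from independent pieces, in such a way that the logarithms of suitable enumerators add up. We then show that only the first-order terms of these logarithms matter: every other discrepancy can be removed with an arbitrarily small proportion of extra columns.

\subsection{Configurations}

\begin{notation}
In this section $K$ is a finite field of characteristic $2$, and $E=K^k$. The relation $A\le E$ means that $A$ is a $K$-subspace of $E$. We let $E_I=\langle e_i\mid i\in I\rangle$.
\end{notation}

\begin{definition}
A \textbf{configuration} is a finite, possibly empty, list $X$ of vectors in $(E\oplus V)\setminus E$, where $V$ is a finite-dimensional $K$-space. Repeated vectors count as different elements. For $S\subseteq X$, let $\rho(S)$ be the rank of the projection of $S$ to $V$, and let $A(S)=\langle S\rangle\cap E$. For $A\le E$ define
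\[
Z_A(X)=\sum_{\substack{S\subseteq X\\ A(S)\subseteq A}}x^{\rho(S)}y^{|S|}\ \in\ \Q[x,y]/(x^k).
\]
As $Z_A(X)\equiv1\pmod x$, the formal logarithm $\Phi_A(X)=\log Z_A(X)$ is defined in this ring. We put $\Phi(X)=(\Phi_A(X))_{A\le E}$.
\end{definition}

The \textbf{sum} $X+X'$ of configurations in $E\oplus V$ and $E\oplus V'$ is their concatenation in $E\oplus V\oplus V'$. We write $NX$ for the sum of $N$ copies of $X$. If $S\subseteq X$ and $S'\subseteq X'$, then $\rho(S\cup S')=\rho(S)+\rho(S')$ and $A(S\cup S')=A(S)+A(S')$. So each $Z_A$ is multiplicative, and
\[
\Phi(X+X')=\Phi(X)+\Phi(X').
\]
Note also that $|X|$ is the coefficient of $xy$ in $Z_E(X)$.

A configuration becomes a generator matrix after a generic projection, which is the usual way to represent the truncation of a matroid.

\begin{lemma}\label{lem:real}
Let $X$ be a configuration, let $n=|X|+k$, and let $\F_q\supseteq K$ with $q>n^k$. After extending scalars to $\F_q$, there is a linear map $\pi:E\oplus V\to E$ that fixes $E$ pointwise, such that the systematic matrix $G_X=(I_k\mid\pi(X))$ satisfies
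\begin{equation}\label{eq:rank}
r_I(S)=\min\{k,\ \rho(S)+\dim(A(S)+E_I)\}\qquad(S\subseteq X,\ I\subseteq[k]).
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(a)] If $\Phi(X)=\Phi(X')$, then $G_X$ and $G_{X'}$, taken over the same field, are Tutte-equivalent.
\item[(b)] If $X=X_0+Y$ with $A(X_0)=0$, then $\Lambda(G_X)\subseteq\Delta(|X_0|/k+|Y|+k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard the entries of a linear map $\pi:E\oplus V\to E$ as unknowns. For every independent $k$-subset of the list $e_1,\dots,e_k,X$, the determinant of its image is a nonzero polynomial of degree $k$. The product of these determinants has degree at most $k\binom nk\le n^k<q$, so it is nonzero for some $\pi$ over $\F_q$. After composing with an automorphism of $E$, we may assume that $\pi(e_i)=e_i$ for all $i$. Every independent subset of the list of size at most $k$ extends to one of size $k$. Thus $\pi$ maps a subset of rank $a$ to a set of rank $\min\{k,a\}$. Since $\dim(\langle S\rangle+E_I)=\rho(S)+\dim(A(S)+E_I)$, we obtain~\eqref{eq:rank}.

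(a) We have $|X|=|X'|$. By M\"obius inversion over the subspaces of $E$, the two configurations have the same number of subsets with prescribed $|S|$, $A(S)$, and $\rho(S)<k$. All other subsets have $r_I(S)=k$. Hence $\sum_{S\subseteq X}x^{r_I(S)}y^{|S|}$ is the same for $X$ and $X'$, for every $I$. Adjoining a set $I'$ of systematic columns to $S$ replaces $I$ by $I\cup I'$ and contributes a factor $y^{|I'|}$. Summing over $I'$ gives $R_I(G_X)=R_I(G_{X'})$.

(b) Let $S\subseteq X_0$ be a recovery set. Then~\eqref{eq:rank} gives $\min\{k,\rho(S)\}=\min\{k,\rho(S)+1\}$, so $|S|\ge k$. Such sets carry a total rate of at most $|X_0|/k$. Every other recovery set uses one of the remaining $|Y|+k$ columns.
\end{proof}

We next measure how many columns it takes to correct a discrepancy.

\begin{definition}
Let $\mV$ be the $\Q$-span of all the $\Phi(X)$. The \textbf{cost} of $w\in\mV$ is
\[
\|w\|=\inf\Bigl\{\sum_j|c_j|\,|X_j|\ \Big|\ w=\sum_jc_j\Phi(X_j),\ c_j\in\Q\Bigr\},
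\]
where the sums are finite. We call $w$ \textbf{negligible} if $\|w\|=0$.
\end{definition}

The cost is a seminorm, so the negligible elements form a subspace of $\mV$.

\subsection{The Exchange Lemma}

A \textbf{labelled graph} $\Gamma$ is a finite simple graph in which each edge carries a nonempty finite list of labels from $E$. Let $V$ have a basis $(b_u)$ indexed by the vertices. We identify $\Gamma$ with the configuration that has one vector $a+b_u+b_v$ for each label $a$ of each edge $uv$. This is a vector-valued form of the lift matroid of a gain graph~\cite{Zas}. We write $\Gamma^\circ$ for the labelled graph with the same edges and labels, but with the edges made vertex-disjoint.

The next lemma shows that the difference between $\Gamma$ and $\Gamma^\circ$ can be hidden. It relies on the standard fact that subgraph counts in a blow-up are polynomials in the sizes of the parts; see, e.g.,~\cite{Lovasz}. A $t$-fold blow-up multiplies the number of columns by $t^2$, whereas the discrepancy between the blow-ups of $\Gamma$ and $\Gamma^\circ$ is divisible by~$t^3$.

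\begin{lemma}[Exchange Lemma]\label{lem:exchange}
Let $\Gamma$ be a labelled graph, let $M\ge1$ be an integer, and let $N=M^{2k+2}((4k)!)^7$. There are configurations $Y,Y'$ with
\[
\Phi(N\Gamma+Y)=\Phi(N\Gamma^\circ+Y'),\qquad |Y|+|Y'|\le 8N|\Gamma|/M.
\]
In particular, $\Phi(\Gamma)-\Phi(\Gamma^\circ)$ is negligible.
\end{lemma}

\begin{proof}
For nonnegative integers $\mathbf m=(m_u)$, form $\Gamma[\mathbf m]$ by replacing each vertex $u$ with $m_u$ copies. Each edge becomes a complete bipartite graph, all of whose edges carry the original list.

For $S\subseteq\Gamma[\mathbf m]$, the number $\rho(S)$ is the rank of the underlying edge set in the graphic matroid. So $S$ touches at most $2\rho(S)$ vertices. Grouping the sets $S$ by the vertices they touch, we see that the coefficient of $x^j$ in $Z_A(\Gamma[\mathbf m])$ has the form
\[
\sum_{\mathbf a:\ \sum_u a_u\le 2j}c_{\mathbf a}(y)\prod_u\binom{m_u}{a_u},
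\]
with $c_{\mathbf a}(y)$ independent of $\mathbf m$. This is a polynomial in $\mathbf m$ of total degree at most $2j$. Expanding the logarithm, the same holds for the coefficient of $x^j$ in $\Phi_A(\Gamma[\mathbf m])$.

Let $\Gamma_{uv}$ be the single edge $uv$ with its labels. Then
\[
\Psi(\mathbf m)=\Phi(\Gamma[\mathbf m])-\sum_{\text{edges }uv}\Phi(\Gamma_{uv}[m_u,m_v])
\]
is a polynomial of degree less than $2k$. It vanishes whenever at most two entries of $\mathbf m$ are nonzero. Therefore each of its monomials involves at least three variables. Setting every $m_u$ equal to $t$, we find that
\[
\psi(t)=\Phi(\Gamma[t])-\Phi(\Gamma^\circ[t])
\]
is a polynomial in $t$ of degree less than $2k$ that is divisible by $t^3$.

Put $h=2k$ and interpolate $\psi(t)/t^3$ at the nodes $t_s=Ms^2$, $s\in[h]$. Evaluation at $t=1$ gives
\begin{equation}\label{eq:interp}
\psi(1)=\sum_{s=1}^h\frac{L_s}{t_s^3}\,\psi(t_s),\qquad
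L_s=\prod_{j\in[h]\setminus\{s\}}\frac{1-Mj^2}{M(s^2-j^2)}.
\end{equation}
We have $\prod_{j\ne s}|s^2-j^2|=(h-s)!\,(h+s)!/(2s^2)$. This integer divides $(2h)!$, and so does $s$. Hence every $NL_s/t_s^3$ is an integer. Furthermore,
\[
|L_s|\le\prod_{j\ne s}\frac{j^2}{|s^2-j^2|}=\frac{2\,(h!)^2}{(h-s)!\,(h+s)!}\le2 .
\]
Multiply~\eqref{eq:interp} by $N$. Its right-hand side becomes an integer combination of the $\Phi(\Gamma[t_s])$ and $\Phi(\Gamma^\circ[t_s])$, which we write as $\Phi(Y')-\Phi(Y)$ by separating the signs. Since $|\Gamma[t]|=|\Gamma^\circ[t]|=t^2|\Gamma|$,
\[
|Y|+|Y'|\le N\sum_{s=1}^h\frac{2}{t_s^3}\cdot2t_s^2|\Gamma|\le\frac{8N|\Gamma|}{M}.
\]
Finally, $\|\psi(1)\|\le8|\Gamma|/M$ for every $M$.
\end{proof}

Applying the Exchange Lemma to cycles removes discrepancies one power of $x$ at a time.

\begin{proposition}\label{prop:firstorder}
If $w\in\mV$ and every component of $w$ is divisible by $x^2$, then $w$ is negligible.
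\end{proposition}

\begin{proof}
We show by downward induction on $j\in\{2,\dots,k\}$ that every $w\in\mV$ divisible by $x^j$ is negligible. For $j=k$ we have $w=0$. Let $2\le j<k$. After scaling, we may assume that $w=\Phi(X)-\Phi(X')$. Then
\[
Z_A(X)-Z_A(X')\equiv w_A\pmod{x^{j+1}}.
\]
So the coefficient of $x^j$ in $w_A$ is $\sum_{B\le E}p_B(y)\,\one[B\subseteq A]$, where $p_B$ is the difference, between $X$ and $X'$, of the sums of $y^{|S|}$ over the sets with $\rho(S)=j$ and $A(S)=B$.

Such a set has at least $j+\dim B$ elements, so $y^{j+\dim B}$ divides $p_B$. We claim that $y^{j+1}$ divides $p_0$. Indeed, $Z_E(X)\equiv Z_E(X')\pmod{x^j}$ and $j\ge2$. Hence $|X|=|X'|$, and $X$ and $X'$ have equally many $j$-subsets with $\rho(S)<j$. They therefore have equally many $j$-subsets with $\rho(S)=j$, and all of these have $A(S)=0$. This proves the claim.

Fix $B\le E$ and put $b=\max\{1,\dim B\}$, so that $p_B\in y^{j+b}\Q[y]$. It suffices to find a negligible element whose $A$-component is congruent to $x^jp_B(y)\,\one[B\subseteq A]$ modulo $x^{j+1}$, for every $A$. Subtracting these elements from $w$ then leaves a multiple of $x^{j+1}$, which is negligible by induction.

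Let $g_1,\dots,g_b$ span $B$, with $g_1=0$ if $B=0$. For $\emptyset\ne T\subseteq[b]$ and $m\ge1$, let $\Gamma_{T,m}$ be a cycle with $j+1\ge3$ edges, labelled as follows. The first edge carries the $g_t$, $t\in T$. The second carries $m$ copies of $0$. Each of the other $j-1$ edges carries a single $0$. We compare a set $S$ in $\Gamma_{T,m}$ with the same set in $\Gamma_{T,m}^\circ$.
\begin{itemize}
\item Suppose that $S$ misses an edge. In both graphs, $\rho(S)$ is the number of edges it meets, and $A(S)$ is spanned by the differences of labels chosen on a common edge. The two contributions to $Z_A$ are equal.
\item Suppose that $S$ meets every edge, and let $T'$ index the labels chosen on the first edge. In $\Gamma_{T,m}^\circ$ we have $\rho(S)=j+1$. In $\Gamma_{T,m}$ we have $\rho(S)=j$, and a linear combination of $S$ lies in $E$ exactly when its coefficients have the same sum on every edge. Thus $A(S)=\langle g_t\mid t\in T'\rangle$.
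\end{itemize}
It follows that, modulo $x^{j+1}$,
\[
\Phi_A(\Gamma_{T,m})-\Phi_A(\Gamma_{T,m}^\circ)\equiv
x^jy^{j-1}\bigl((1+y)^m-1\bigr)\sum_{\emptyset\ne T'\subseteq T}y^{|T'|}\,\one[g_t\in A\text{ for all }t\in T'].
\]
Sum over $T$ with signs $(-1)^{b-|T|}$. Only $T'=[b]$ survives, and Lemma~\ref{lem:exchange} yields a negligible element with components congruent to
\[
x^jy^{j-1+b}\bigl((1+y)^m-1\bigr)\,\one[B\subseteq A].
\]
The polynomials $(1+y)^m-1$, $m\ge1$, span $y\Q[y]$. A linear combination over $m$ is therefore the required element.
\end{proof}

\section{Two Separation Theorems}\label{sec:iv}

We now construct equivalent matrices with very different regions. The first construction attains the optimal ratio. The second loses a constant factor, but comes with bounds on the length and the field size that let us pass to binary matrices.

\subsection{First Separation Theorem}

\begin{notation}
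For an additive subgroup $H$ of $E$ and an integer $s\ge0$, let $X(H,s)$ consist of $2^s$ copies of each vector $a+b$, $a\in H$, where $V=\langle b\rangle$ is one-dimensional. We call $X(\F_2^k,s)$ a \textbf{cube} and $X(0,s)$ a \textbf{point}.
\end{notation}

For every $i$, a cube splits into pairs of vectors with sum $e_i$. In contrast, the span of a sum of points meets $E$ trivially. A single cube and a single point have different first-order terms. However, if the multiplicities $2^s$ are spread over many scales in the right proportions, the difference telescopes and leaves only a cheap remainder.

We use two standard facts about a $d$-dimensional space $U$ over a field of order $Q$; see~\cite[Ch.~1 and~3]{Stanley}. With $P_d^Q(z)=\prod_{j=0}^{d-1}(z-Q^j)$, and with $\mu$ the M\"obius function of the lattice of subspaces $C$ of $U$,
\begin{equation}\label{eq:qbin}
z^d=\sum_{C}P^Q_{\dim C}(z),\qquad \sum_{C}|\mu(C,U)|=\prod_{j=0}^{d-1}(1+Q^j).
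\end{equation}
For $z=Q^m$, the first identity counts the linear maps $\F_Q^m\to U$ by their image. The second is the $Q$-binomial theorem.

\begin{proposition}\label{prop:cubes}
For all $k\ge2$ and $\delta>0$ there are a finite field $K$ of characteristic $2$, a sum of cubes $X_0$, a sum of points $X_0'$, and configurations $Y,Y'$ such that
\[
\Phi(X_0+Y)=\Phi(X_0'+Y'),\qquad |X_0|=|X_0'|\ge k/\delta,\qquad |Y|+|Y'|\le\delta|X_0|.
\]
\end{proposition}

\begin{proof}
Choose an integer $J>4^{k^2}/\delta$, and let $Q=2^J$ and $K=\F_Q$. For a polynomial $p=\sum_sp_sz^s$ with nonnegative integer coefficients, put
\[
[p,H]=\sum_sp_s\,\frac{\Phi(X(H,s))}{|X(H,s)|}\in\mV.
\]
Clearly $\|[p,H]\|\le p(1)$.

Fix $A\le E$ and write $\alpha(H)=\log_2|A\cap H|$. A nonempty $S\subseteq X(H,s)$ has $\rho(S)=1$, and $A(S)\subseteq A$ holds exactly when $S$ lies in one coset of $A$. Hence
\[
Z_A(X(H,s))=1+x\,\frac{|H|}{2^{\alpha(H)}}\Bigl((1+y)^{2^{s+\alpha(H)}}-1\Bigr).
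\]
Let $\Theta:\Q[z]\to\Q[y]$ be the linear map with $\Theta(z^j)=2^{-j}((1+y)^{2^j}-1)$. Then
\begin{equation}\label{eq:theta}
\text{the coefficient of $x$ in $[p,H]_A$ is }\ \Theta\bigl(p(z)\,z^{\alpha(H)}\bigr).
\end{equation}

Next we relate the cube to subspaces over $K$. Below, $B$ ranges over the $\F_2$-subspaces of $\F_2^k$, and $d$ denotes $\dim_{\F_2} B$. The $K$-span $KB$ has dimension $d$ over $K$. Applying~\eqref{eq:qbin} to $A\cap\F_2^k$ gives
\begin{equation}\label{eq:small}
z^{\alpha(\F_2^k)}=\sum_B\one[B\subseteq A]\,P^2_d(z).
\end{equation}
Applying it to $A\cap C$, for $C\le E$, gives $z^{\alpha(C)}=\sum_{C'\le C}\one[C'\subseteq A]\,P^Q_{\dim C'}(z^J)$. Since $KB\subseteq A$ if and only if $B\subseteq A$, M\"obius inversion yields
\begin{equation}\label{eq:big}
\one[B\subseteq A]\,P^Q_d(z^J)=\sum_{C\le KB}\mu(C,KB)\,z^{\alpha(C)}.
\end{equation}
Define polynomials with nonnegative integer coefficients by
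\[
f_j(z)=\frac{z^J-Q^j}{z-2^j}=\sum_{t=0}^{J-1}2^{j(J-1-t)}z^t,\qquad F_d=\prod_{j=d}^{k-1}f_j\quad(0\le d\le k).
\]
They satisfy $F_0(z)P_d^2(z)=F_d(z)P_d^Q(z^J)$. Multiplying~\eqref{eq:small} by $F_0$ and using~\eqref{eq:big}, we obtain
\[
F_0\,z^{\alpha(\F_2^k)}-F_0=\sum_{B\ne0}\ \sum_{C\le KB}\mu(C,KB)\,F_d\,z^{\alpha(C)}.
\]
This holds for every $A$. By~\eqref{eq:theta} and Proposition~\ref{prop:firstorder}, the element
\[
[F_0,\F_2^k]-[F_0,0]-\sum_{B\ne0}\ \sum_{C\le KB}\mu(C,KB)\,[F_d,C]
\]
is negligible. The second identity in~\eqref{eq:qbin} now gives
\[
\bigl\|[F_0,\F_2^k]-[F_0,0]\bigr\|\le F_0(1)\sum_{B\ne0}\ \prod_{j=0}^{d-1}\frac{1+Q^j}{f_j(1)}.
\]
The factor with $j=0$ equals $2/J$. For $j\ge1$ the factor is at most $2^{j+1}$, because $f_j(1)\ge Q^j/2^j$. So each product is at most $2^{k^2}/J$, and there are at most $2^{k^2}$ subspaces $B$. By the choice of $J$, we can write
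\[
[F_0,\F_2^k]-[F_0,0]=\sum_jc_j\Phi(Y_j),\qquad c_j\in\Q,\qquad\sum_j|c_j|\,|Y_j|\le\delta F_0(1).
\]
Multiply by an integer $N\ge k/\delta$ that clears all denominators. The left-hand side becomes $\Phi(X_0)-\Phi(X_0')$, where $X_0$ is a sum of cubes, $X_0'$ is a sum of points, and both have size $NF_0(1)$. The right-hand side becomes $\Phi(Y')-\Phi(Y)$ with $|Y|+|Y'|\le\delta NF_0(1)$.
\end{proof}

\begin{theorem}[First Separation Theorem]\label{thm:first}
For all $k\ge2$ and $0<\varepsilon<1$ there are an integer $n$, a power $q$ of $2$, and Tutte-equivalent systematic matrices $G,G'\in\F_q^{k\times n}$ with
\[
\Lambda(G)\supseteq\Delta\Bigl((1-\varepsilon)\frac n2\Bigr),\qquad
\Lambda(G')\subseteq\Delta\Bigl((1+\varepsilon)\frac nk\Bigr).
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:cubes} with $\delta=\varepsilon/(2k)$. Take $G=G_{X_0+Y}$ and $G'=G_{X_0'+Y'}$ over a sufficiently large extension of $K$. They are Tutte-equivalent by Lemma~\ref{lem:real}(a). Put $m=|X_0|$. Then $n-m=k+|Y|=k+|Y'|\le2\delta n$.

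For each $i$, the list $X_0$ splits into $m/2$ pairs with sum $e_i$. Since $\pi$ is linear and fixes $e_i$, these pairs are disjoint recovery sets in $G$. By~\eqref{eq:inner}, $\Lambda(G)\supseteq\Delta(m/2)$, and $m\ge(1-\varepsilon)n$.

We have $A(X_0')=0$. By Lemma~\ref{lem:real}(b), every demand in $\Lambda(G')$ has total rate at most $n/k+2\delta n=(1+\varepsilon)n/k$.
\end{proof}

\subsection{Second Separation Theorem}

The matrices of Theorem~\ref{thm:first} have many repeated columns. A ratio linear in $k$ also occurs without them.

\begin{theorem}[Second Separation Theorem]\label{thm:second}
For every $k\ge2$ there are Tutte-equivalent systematic matrices $G,G'\in\F_q^{k\times n}$ with dual distance at least $3$, and a number $a>0$, such that
\[
\Lambda(G)\supseteq\Delta(a/6),\qquad\Lambda(G')\subseteq\Delta(3a/k).
\]
Here $\log n=O(k\log k)$, and $q$ is a power of $2$ with $\log q=O(k^2\log k)$. Moreover, for each $i$ the matrix $G$ has at least $a/6$ disjoint triples of columns with sum $e_i$.
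\end{theorem}

\begin{proof}
Let $K=\F_2$ and identify $E$ with the field $\F_{2^k}$. Let $\Gamma$ be the complete graph on this field, where the edge joining $u$ and $v$ carries one label, the product $uv$.

Fix $i$ and let $t^2=e_i$. Consider the triples of distinct vertices $u,v,w\ne t$ with
\[
(u+t)^{-1}+(v+t)^{-1}+(w+t)^{-1}=0.
\]
Any two distinct vertices other than $t$ lie in exactly one such triple. Clearing denominators gives $uv+vw+wu=t^2$. So the three vectors of $\Gamma$ on this triangle have sum $e_i$. At least half of the edges avoid $t$, and thus $\Gamma$ contains at least $|\Gamma|/6$ disjoint triples with sum $e_i$.

Apply Lemma~\ref{lem:exchange} with $M=8k$ and put $a=N|\Gamma|$. Then $|Y|+|Y'|\le a/k$ and $k\le a/k$. The length $n=k+a+|Y|$ satisfies $\log n=O(k\log k)$. Let $q$ be the least power of $2$ above $n^k$, and take $G=G_{N\Gamma+Y}$ and $G'=G_{N\Gamma^\circ+Y'}$. These are Tutte-equivalent by Lemma~\ref{lem:real}(a). The first inclusion follows from~\eqref{eq:inner}. The second follows from Lemma~\ref{lem:real}(b), since $A(N\Gamma^\circ)=0$.

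The configurations $Y,Y'$ are sums of blow-ups of $\Gamma$ and $\Gamma^\circ$. Hence all the graphs involved are simple and have one label per edge. By~\eqref{eq:rank}, any two columns are independent.
\end{proof}

Concatenation with a simplex code carries the separation to the binary field, at the price of retaining only the ordinary weight distributions.

\begin{corollary}\label{cor:binary}
There is a constant $c>0$ such that, for infinitely many $\kappa$, there are weight-equivalent systematic binary matrices $\widehat G,\widehat G'$ with $\kappa$ rows and
\[
\Lambda(\widehat G)\supseteq c\,(\kappa/\log\kappa)^{1/3}\,\Lambda(\widehat G').
\]
\end{corollary}

\begin{proof}
Take $G,G'$ from Theorem~\ref{thm:second}, with $q=2^m$, and let $\beta_1,\dots,\beta_m$ be a basis of $\F_q$ over $\F_2$. View $\F_q^k$ as a binary space of dimension $\kappa=km$ with standard basis $(\beta_te_i)$. Let $\widehat G$ have the columns $\gamma G^j$, for $j\in[n]$ and $\gamma\in\F_q^*$. Define $\widehat G'$ in the same way. Both are systematic after reordering the columns.

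The codewords generated by $\widehat G$ are $(\Tr(\gamma\,uG^j))_{j,\gamma}$ for $u\in\F_q^k$. Such a word has weight $(q/2)\wt(uG)$. Appending the object $\beta_te_i$ adds the coordinate $\Tr(\beta_tu_i)$. This is $0$ if $u_i=0$. Otherwise, it is $1$ for exactly $q/2$ of the $q-1$ nonzero multiples of $u$. Hence $W$ and $D_i$ determine the weight enumerators of the binary code and of its extension. So $\widehat G$ and $\widehat G'$ are weight-equivalent.

Let $T$ be a triple of columns of $G$ with sum $e_i$. The field $\F_q$ splits into $q/2$ pairs $\{\gamma,\gamma+\beta_t\}$. For each pair, the nonzero vectors among $\gamma G^j$ and $(\gamma+\beta_t)G^j$, $j\in T$, have sum $\beta_te_i$. Every object of $\widehat G$ thus has at least $qa/12$ disjoint recovery sets, and $\Lambda(\widehat G)\supseteq\Delta(qa/12)$.

On the other hand, the indices $j$ that occur in a recovery set for $\beta_te_i$ in $\widehat G'$ form a recovery set for $e_i$ in $G'$. An allocation for $\widehat G'$ therefore gives one for $G'$ with the same total rate and with loads at most $q-1$. So $\Lambda(\widehat G')\subseteq\Delta(3qa/k)$.

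We conclude that $\Lambda(\widehat G)\supseteq(k/36)\Lambda(\widehat G')$. The statement follows from $k\le\kappa=O(k^3\log k)$.
\end{proof}

\section{Two Enumerator Bounds}\label{sec:v}

This section shows that the loss in Theorem~\ref{thm:first} is the largest possible, and that ordinary weight distributions already give an accuracy of the same order.

\subsection{Generalized Weight Enumerator Bound}

We use the fractional form of Edmonds' base packing theorem~\cite{Edmonds}. Suppose that a set $S$ of vectors of positive rank satisfies $|S\setminus T|\ge\theta\,(r(S)-r(T))$ for all $T\subseteq S$. Then the bases of $S$ can be given nonnegative weights of total $\theta$ so that each element has load at most~$1$.

Call $S\subseteq[n]$ \textbf{$\theta$-dense} if it maximizes $|S|-\theta r(S)$. In the next lemma we allow matrices of rank less than $k$, with $\lambda_i^*=0$ if object $i$ has no recovery set.

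\begin{lemma}\label{lem:dense}
Suppose that $G$ and $G'$ have the same $R_\emptyset$ and the same $R_{\{i\}}$. If $\theta>\lambda_i^*(G')$, then no $\theta$-dense set of $G$ is a recovery set for $i$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:nonrec}
R_\emptyset-R_{\{i\}}=(1-x)\sum_{S\text{ not a recovery set for }i}x^{r(S)}y^{|S|}.
\end{equation}
So $G$ and $G'$ have equally many sets, and equally many recovery sets for $i$, of each size and rank. If $G$ has a $\theta$-dense recovery set, then $G'$ has one as well, say $S'$. Density gives $|S'\setminus T|\ge\theta(r(S')-r(T))$ for all $T\subseteq S'$. Every basis of $S'$ is a recovery set for $i$, so Edmonds' theorem gives $\lambda_i^*(G')\ge\theta$, a contradiction.
\end{proof}

\begin{theorem}[Generalized Weight Enumerator Bound]\label{thm:converse}
Let $G,G'\in\F_q^{k\times n}$ be generator matrices with $R_I(G)=R_I(G')$ whenever $|I|\le1$. Then
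\[
\lambda_i^*(G)\le\frac k2\,\lambda_i^*(G')\quad\text{for all }i\in[k],\qquad\text{and}\qquad\Lambda(G)\subseteq k\,\Lambda(G').
\]
\end{theorem}

\begin{proof}
Fix $i$. By~\eqref{eq:nonrec}, the two matrices have the same number $s$ of columns that are multiples of $e_i$. Deleting these columns lowers $\lambda_i^*$ by exactly $s$, divides $R_{\{i\}}$ by $(1+y)^s$, and does not change the sum in~\eqref{eq:nonrec}. So the hypothesis of Lemma~\ref{lem:dense} is preserved. As $k/2\ge1$, it suffices to prove the first claim when $s=0$, for matrices of rank at most $k$.

Let $\theta>\lambda_i^*(G')$ and let $S$ be $\theta$-dense in $G$. Comparing $S$ with $[n]$ gives
\[
n-|S|\le\theta\,(k-r(S)).
\]
If $r(S)=0$, then $S$ is empty. All recovery sets for $i$ have at least two elements, so $\lambda_i^*(G)\le n/2\le\theta k/2$.

If $r(S)\ge1$, let $P$ be the set of columns outside $S$ that lie in the span of $S$ and $e_i$. Comparing $S$ with $S\cup P$ gives $|P|\le\theta$. By Lemma~\ref{lem:dense}, every recovery set for $i$ has a column outside $S$. If it has exactly one, that column is in $P$. We thus get an $i$-cover by giving weight $1$ to the columns in $P$ and weight $1/2$ to the other columns outside $S$. Hence
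\[
\lambda_i^*(G)\le\frac{|P|+n-|S|}{2}\le\frac{\theta\,(1+k-r(S))}{2}\le\frac{\theta k}2.
\]
Letting $\theta$ decrease to $\lambda_i^*(G')$ proves the first claim.

For the second claim we return to the original matrices. For $t\ge0$ let
\[
g(t)=\min_{S\subseteq[n]}\bigl(r(S)+t(n-|S|)\bigr),
\]
with ranks taken in $G$. This function is continuous and piecewise linear, $g(0)=0$, and $g(t)=k$ for $t\ge k$. For $t>0$ a minimizer $S_t$ is $(1/t)$-dense, and $g'(t)=n-|S_t|$ for all but finitely many~$t$.

Let $\lambda\in\Lambda(G)$. If $t<1/\lambda_i^*(G')$, then every recovery set for $i$ has a column outside $S_t$, by Lemma~\ref{lem:dense}. Therefore
\[
\sum_{i=1}^k\lambda_i\,\one[t<1/\lambda_i^*(G')]\le n-|S_t|.
\]
Integrating over $t>0$ gives $\sum_i\lambda_i/\lambda_i^*(G')\le k$. By~\eqref{eq:inner}, $\lambda\in k\Lambda(G')$.
\end{proof}

An \textbf{enumerator bound} is a rule that assigns to each generator matrix $G$ a set $\mathcal P(G)\supseteq\Lambda(G)$, and assigns the same set to Tutte-equivalent matrices.

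\begin{corollary}
Let $k\ge2$. For every enumerator bound and every $0<t<k/2$, there is a systematic matrix $G$ with $k$ rows such that $\mathcal P(G)\supseteq t\Lambda(G)$. Conversely, there is an enumerator bound such that, for all $G$ with $k$ rows, $\mathcal P(G)\subseteq k\Lambda(G)$ and every $\lambda\in\mathcal P(G)$ satisfies $\lambda_i\le(k/2)\lambda_i^*(G)$ for all $i$.
\end{corollary}

\begin{proof}
For the first statement, take the second matrix of Theorem~\ref{thm:first} with $\varepsilon$ small. For the converse, let $\mathcal P(G)$ be the convex hull of the regions of all matrices that are Tutte-equivalent to $G$, and apply Theorem~\ref{thm:converse}.
\end{proof}

\subsection{Weight Enumerator Bound}

Our last bound is explicit and uses only $W$ and the $D_i$. It is an average of the hyperplane inequalities of Kazemi, Kurz, and Soljanin~\cite{KKS}. To control its accuracy we use the coupling of Edwards and Sokal~\cite{ES}, in the setting of linear codes.

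\begin{theorem}[Weight Enumerator Bound]\label{thm:web}
For a generator matrix $G\in\F_q^{k\times n}$, put
\[
\tau_i=\int_0^\infty\frac{D_i(q^{-t})}{W(q^{-t})}\,dt,\qquad
\mathcal P(G)=\Bigl\{\lambda\in\R_{\ge0}^k\ \Big|\ \sum_{i=1}^k\tau_i\lambda_i\le k\Bigr\}.
\]
Then
\[
\Lambda(G)\subseteq\mathcal P(G)\subseteq\frac{2qk}{q-1}\,\Lambda(G)\subseteq4k\,\Lambda(G).
\]
\end{theorem}

\begin{proof}
Write $z=q^{-t}$. If $u_i\ne0$, every recovery set for $i$ meets the support of $uG$. So each $\lambda\in\Lambda(G)$ satisfies $\sum_{i:\,u_i\ne0}\lambda_i\le\wt(uG)$. Multiplying by $z^{\wt(uG)}/W(z)$ and summing over $u$, we get
\[
\sum_i\lambda_i\frac{D_i(z)}{W(z)}\le\frac{zW'(z)}{W(z)}=-\frac{d}{dt}\log_qW(q^{-t}).
\]
Since $W(1)=q^k$ and $W(0)=1$, integration gives the first inclusion.

For the second inclusion, fix $i$ and $t>0$. Choose $u\in\F_q^k$ with probability $z^{\wt(uG)}/W(z)$. Then form a random set $S$ by including each zero coordinate of $uG$ independently with probability $1-z$. A pair $(u,S)$ such that $uG$ vanishes on $S$ has probability $z^{n-|S|}(1-z)^{|S|}/W(z)$. Hence the probability of $S$ is proportional to $v^{|S|}q^{-r(S)}$, where $v=q^t-1$. Given $S$, the vector $u$ is uniform on the annihilator of the columns in $S$. It follows that
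\begin{equation}\label{eq:ES}
\frac{D_i(z)}{W(z)}=\Pr(u_i\ne0)=\Bigl(1-\frac1q\Bigr)\Pr(S\text{ is not a recovery set for }i).
\end{equation}

For $H\subseteq[n]$ let $\xi_H=r(S)-r(S\setminus H)$. Given $S\setminus H$, the probability of $S\cap H$ is $v^{|S\cap H|}q^{-\xi_H}$ divided by a normalizing constant. That constant is at least $1$, because the empty set contributes $1$. Hence $\mathbb E\,q^{\xi_H}\le(1+v)^{|H|}=q^{t|H|}$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\mathbb E\,\xi_H\le t|H|.
\end{equation}

Let $(w_j)$ be an $i$-cover of total weight $\lambda_i^*(G)$, and put $H_s=\{j\mid w_j>s\}$. Choose a basis of $S$ greedily, in order of nondecreasing weight. It has exactly $\xi_{H_s}$ elements in $H_s$. By~\eqref{eq:jensen}, its expected weight is
\[
\int_0^\infty\mathbb E\,\xi_{H_s}\,ds\le t\int_0^\infty|H_s|\,ds=t\lambda_i^*(G).
\]
If $S$ is a recovery set for $i$, then so is this basis, and its weight is at least $1$. Thus $S$ is a recovery set for $i$ with probability at most $t\lambda_i^*(G)$. By~\eqref{eq:ES},
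\[
\tau_i\ge\Bigl(1-\frac1q\Bigr)\int_0^{1/\lambda_i^*(G)}\bigl(1-t\lambda_i^*(G)\bigr)\,dt=\frac{q-1}{2q\,\lambda_i^*(G)}.
\]
Every $\lambda\in\mathcal P(G)$ therefore satisfies $\sum_i\lambda_i/\lambda_i^*(G)\le2qk/(q-1)$, and~\eqref{eq:inner} completes the proof.
\end{proof}

\begin{example}
Let $k=2$ and $n\ge3$, and let $G$ be systematic with $n-1$ columns equal to $e_1$ and one equal to $e_2$. Then $\Lambda(G)=[0,n-1]\times[0,1]$. On the second axis, the First and Second Dual Distance Bounds of~\cite{ARS} give $\lambda_2\le n$ and $\lambda_2\le(n+2)/3$, respectively. We have $\tau_1=1/(n-1)$ and $\tau_2=1$, so Theorem~\ref{thm:web} gives
\[
\frac{\lambda_1}{n-1}+\lambda_2\le2.
\]
\end{example}

\section{Conclusions and Future Work}\label{sec:vi}

In the worst case, counting dual codewords and dual subcodes by weight determines the service rate region up to a factor linear in the number of objects, and no better. For single-object rates, the optimal factor is exactly $k/2$. A general bound that is more accurate must use information beyond these counts, such as how the supports of the dual codewords overlap.

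Three questions remain open. First, for the whole region we have only placed the optimal factor between $k/2$ and $k$. Second, for binary matrices and ordinary weight distributions there is a gap between our examples, of order $(k/\log k)^{1/3}$, and the upper bound $4k$. Third, the matrices of Theorems~\ref{thm:first} and~\ref{thm:second} are very long compared with $k$, and we do not know the optimal factor for codes of constant rate.

\bigskip

\end{document}
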